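# Almost sure convergence of adaptive multiple importance sampling with small batches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive Multiple Importance Sampling (AMIS) reweights every past draw by the mixture of all proposals used so far, and fits the next proposal to the reweighted sample. Its convergence for fixed batch sizes was left open by Cornuet, Marin, Mira and Robert. We settle this question for their original algorithm, with Student proposals fitted by moment matching, when the target is bounded above and below on a convex body. The dimension is arbitrary, and the batch sizes may be any bounded sequence, including one draw per iteration. The algorithm uses no ridge, projection or defensive component. We prove that i) the proposal converges almost surely to the one fitted to the target, ii) the estimator is strongly consistent for every integrable function, and iii) it has the asymptotic variance of importance sampling from the limiting proposal.

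## 1. Introduction

Importance sampling is a basic tool for Bayesian inference and for learning from data collected under changing distributions. When the target density is expensive to evaluate, one wants to improve the proposal frequently and to discard nothing. The AMIS algorithm of Cornuet et al. [3] does both. It uses the deterministic mixture weights of Veach and Guibas [10] and Owen and Zhou [7], and recomputes them after each batch.

The weight of a draw then depends on later proposals, which were themselves fitted to that draw. The estimator is biased, and its error is not a sum of martingale increments. Moreover, nothing in the algorithm keeps the fitted covariance away from zero. Cornuet et al. [3, Section 5] illustrate the dependence problem with one draw per iteration and leave convergence open. The later analyses [6, 8, 9] change either the weights or the learning rule.

**Contributions.** We prove that the unmodified algorithm converges almost surely for every bounded sequence of batch sizes, for the targets described above. This holds from any initial sample on which the algorithm is defined, however unrepresentative. Strong consistency and an oracle central limit theorem follow. The main new tool is an averaging inequality. It shows that a short excursion of the proposal has little expected effect on older weights, even if the proposal nearly degenerates during the excursion.

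**Organization.** Section 2 states the assumptions and Section 3 recalls the algorithm. Section 4 contains the results, and Section 5 discusses their scope. The proofs are in Appendix A, with auxiliary facts in Appendix B.

## 2. Problem formulation

We wish to compute $\pi(\varphi)=\int\varphi(x)\pi(x)\,dx$, where $\pi$ is a probability density on $\mathbb R^d$ known up to a constant.

**Assumption 1 (bounded target).** There are a compact convex set $K$ with non-empty interior and constants $0<\pi_-\le\pi_+$ such that $\pi_-\le\pi\le\pi_+$ on $K$ and $\pi=0$ elsewhere.

**Assumption 2 (initialization).** The initial batch consists of $n_0$ draws from a bounded density $q_0$, and at least $d+1$ of them lie in $K$. All statements are conditional on this batch.

**Assumption 3 (bounded batches).** For some $b$, we have $1\le n_t\le b$ for all $t\ge1$. The size $n_t$ may depend on the earlier draws.

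**Discussion of Assumptions 1–3.** Assumption 1 covers a posterior with a uniform prior on a box and a positive continuous likelihood. The target may also be discontinuous or multimodal. The $d+1$ points in Assumption 2 are needed for the first fitted covariance to be invertible. Assumption 3 includes the constant sizes recommended in [3].

**Notation.** A draw that lies in $K$ is called a *particle*; other draws have weight zero. We write $\mathcal X_t$ for the set of particles in batches $0,\dots,t-1$, $\mathcal F_t$ for the $\sigma$-field generated by these batches, and $N_t=\sum_{s<t}n_s$. We put $\tilde x=(1,x^\top)^\top$.

## 3. The AMIS algorithm

Fix $\nu\ge1$ and $\sigma>0$. Before step $t\ge1$, the algorithm computes

$$
S_t=\sum_{s<t}n_sq_s,\qquad w_t=\frac{\pi}{S_t},\qquad W_t=\sum_{X\in\mathcal X_t}w_t(X),
$$

and the estimator

$$
\textbf{(AMIS)}\qquad \hat\pi_t(\varphi)=\frac1{W_t}\sum_{X\in\mathcal X_t}w_t(X)\varphi(X).
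$$

Let $\mu_t$ and $\Sigma_t$ be the mean and covariance of $\hat\pi_t$.

> **Algorithm 1: AMIS with Student proposals.** For $t=1,2,\dots$:
> 1. compute $w_t$, $\mu_t$ and $\Sigma_t$ from all particles;
> 2. let $q_t$ be the Student density with $\nu$ degrees of freedom, location $\mu_t$ and scale matrix $\sigma^2\Sigma_t$;
> 3. draw $n_t$ conditionally independent points from $q_t$.

The choice $\nu=3$ gives the algorithm of [3, Section 3]. The factor $\sigma$ allows $\Sigma_t$ to be read either as the scale or as the covariance of the proposal. The algorithm does not depend on the normalizing constant of $\pi$.

## 4. Convergence analysis

Let $\mu_*$ and $\Sigma_*$ be the mean and covariance of $\pi$, and let $q_*$ be the corresponding Student density.

### 4.1. Stability of the adaptation

**Theorem 1 (AMIS).** *Under Assumptions 1–3, almost surely*
$$
W_t\to1,\qquad \mu_t\to\mu_*,\qquad \Sigma_t\to\Sigma_*.
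$$

**Sketch of proof.** If $W_t$ stays above a small negative power of the elapsed time, the proposals are smooth enough for a uniform law of large numbers, and convergence follows. It remains to exclude that $W_t$ reaches very small values quickly.

Call a step *quiet* if it barely changes the existing weights. Short excursions after a quiet step are controlled by the averaging inequality (Lemma 2). Once they are removed, the remaining sequence of proposals has a short description (Lemma 3), so it cannot concentrate on many particles. If quiet steps dominate, their tails create too much total weight (Lemma 5). Otherwise, many proposals have small mutual overlap, and their draws create too much total weight.

**The role of small batches.** Suppose a new particle at a typical location has $R\gg1$ times the weight of all the others. The covariance then shrinks by a factor of order $R$, and the next proposal places a spike on that particle. This can remove almost all of its weight. A batch of at most $d$ points has singular covariance, so it cannot by itself prevent such shrinkage. The proof therefore allows almost every draw to be lost in this way over long periods.

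**Related work.** Cornuet et al. [3, Lemma 1] obtain consistency when the number of iterations is fixed and the last batch grows. Marin et al. [6] prove strong consistency when $\sum_t1/n_t<\infty$, for a variant that learns from the last batch only. Thijssen and Kappen [9] prove consistency with ordinary importance weights. For ordinary weights, Portier and Delyon [8] prove an oracle central limit theorem. Vihola [11] studies the analogous question of covariance collapse for the adaptive Metropolis algorithm.

Our proof uses three classical ideas: the projective equivariance of Cauchy laws [5], likelihood-ratio bounds combined with description lengths [1], and Córdoba's $L^2$ overlap argument [2].

### 4.2. Consistency and asymptotic variance

**Corollary 1 (strong consistency).** *Under Assumptions 1–3, $\hat\pi_t(\varphi)\to\pi(\varphi)$ almost surely for every $\varphi\in L^1(\pi)$.*

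**Corollary 2 (oracle central limit theorem).** *Suppose in addition that $(n_t)$ is deterministic. For every $\varphi\in L^2(\pi)$,*
$$
\sqrt{N_t}\,\big(\hat\pi_t(\varphi)-\pi(\varphi)\big)\ \Longrightarrow\ \mathcal N\Big(0,\int\frac{(\varphi-\pi(\varphi))^2\pi^2}{q_*}\Big).
$$

**Cost of adaptation.** The limit is that of self-normalized importance sampling with independent draws from $q_*$. It does not depend on the batch sizes or on the initialization.

## 5. Conclusions

For bounded targets on convex bodies, AMIS stabilizes itself at every fixed batch size, and its adaptation has no first-order cost.

**Future perspectives.** We do not cover targets with unbounded support or unbounded batch sizes. The lower bound on $\pi$ is used to compare the weight of a particle with $1/S_t$, and Assumption 3 limits the number of particles in an excursion. The proof also gives no useful bound on the duration of the transient phase.

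## References

1. A. R. Barron and T. M. Cover. Minimum complexity density estimation. *IEEE Trans. Inform. Theory*, 1991.
2. A. Córdoba. The Kakeya maximal function and the spherical summation multipliers. *Amer. J. Math.*, 1977.
3. J.-M. Cornuet, J.-M. Marin, A. Mira and C. P. Robert. Adaptive multiple importance sampling. *Scand. J. Statist.*, 2012. arXiv:0907.1254.
4. P. Hall and C. C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.
5. F. B. Knight and P.-A. Meyer. Une caractérisation de la loi de Cauchy. *Z. Wahrsch. verw. Gebiete*, 1976.
6. J.-M. Marin, P. Pudlo and M. Sedki. Consistency of the adaptive multiple importance sampling. arXiv:1211.2548.
7. A. Owen and Y. Zhou. Safe and effective importance sampling. *J. Amer. Statist. Assoc.*, 2000.
8. F. Portier and B. Delyon. Asymptotic optimality of adaptive importance sampling. *NeurIPS*, 2018.
9. S. Thijssen and H. J. Kappen. Consistent adaptive multiple importance sampling and controlled diffusions. arXiv:1803.07966.
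10. E. Veach and L. J. Guibas. Optimally combining sampling techniques for Monte Carlo rendering. *SIGGRAPH*, 1995.
11. M. Vihola. Can the adaptive Metropolis algorithm collapse without the covariance lower bound? *Electron. J. Probab.*, 2011.

## Appendix A. Proofs

Constants $c,C>0$ may depend on the data in Assumptions 1–3, on $\nu$ and $\sigma$, and on the initial batch. They never depend on the parameters $\ell,L,B$ introduced below. *Eventually* means almost surely for all large integers $\ell$. Each such claim follows from the Borel–Cantelli lemma, with failure probability $O(\ell^{-2})$.

### A.1. Notation and a priori bounds

Put $m=d+\nu$. Write a positive definite matrix of order $d+1$ as
$$M=W\begin{pmatrix}1&\mu^\top\\ \mu&\Sigma+\mu\mu^\top\end{pmatrix}.$$
Let $q_M$ be the Student proposal built from $(\mu,\Sigma)$, and set
$$
V=\sqrt{\det\Sigma},\qquad \rho_M(x)^2=W\tilde x^\top M^{-1}\tilde x=1+(x-\mu)^\top\Sigma^{-1}(x-\mu).
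$$
Then
$$
\det M=W^{d+1}V^2,\qquad q_M\asymp V^{-1}\rho_M^{-m},\qquad \int_{\rho_M>r}q_M\le Cr^{-\nu}.\tag{1}
$$
The *leverage* of a point $x$ of weight $w$ is $w\rho_M(x)^2/W$. The matrix $w\tilde x\tilde x^\top$ is at most this multiple of $M$.

We apply this notation to $M_t=\sum_{X\in\mathcal X_t}w_t(X)\tilde X\tilde X^\top$, writing $V_t$ and $\rho_t$. The leverages of the particles sum to $d+1$. Since $q_1\ge c$ on $K$, all weights are at most $C$. A particle drawn at step $t$ has weight at most $CV_t\rho_t^m$. We denote by $r_t$ the product of the values of $\rho_t$ at the draws of step $t$. Theorem 1 states that $M_t\to M_*=\int\tilde x\tilde x^\top\pi$.

We use the metric
$$\operatorname{dist}(M,M')=\inf\{s:e^{-s}M\preceq M'\preceq e^sM\}.$$
At distance $s$, the quantities $W,V,\rho,q$ differ by factors of at most $Ce^{Cs}$. Fix a maximal $1$-separated set, called the *grid*, and let $g_t$ be a grid point nearest to $M_t$.

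For an integer $\ell$, put $\lambda=e^\ell$ and $\tau_\ell=\inf\{t:W_t<1/\lambda\}$. A matrix is *in range* if its eigenvalues lie in $[\lambda^{-C_0},\lambda]$. Let $T$ be the minimum of $\tau_\ell$, of $\lfloor\lambda^a\rfloor$, and of the first time $M_t$ is out of range. The constants $C_0$ and then $a$ are chosen large in terms of $d$ and $\nu$. For some $C_1<a$ and all $t<T$, we have $\lambda^{-C_1}\le q_t\le\lambda^{C_1}$ on $K$, and $\log q_t$ is $\lambda^{C_1}$-Lipschitz. In particular $S_T\le\lambda^{2a}$. Put $y=\log(T\ell)\le C\ell$.

**Lemma 1 (a priori bounds).** *Eventually, the following hold.*

*(a) For all $t$, all convex $E\subseteq K$ and all $h\le2\lambda^{2a}$, at most $C(h|E|+\ell)$ particles $X\in\mathcal X_t\cap E$ satisfy $S_t(X)\le h$.*

*(b) For every interval of steps $I\subseteq[1,t]$, in which $P(I)$ particles are drawn,*
$$\sum_{s\in I}(1+\log r_s)\le C\big(P(I)+\log(t\ell)\big).$$
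*Every draw $X$ of step $t$ satisfies $S_t(X)\le(t\ell)^4q_t(X)$.*

*(c) We have $W_t\le C\ell$ for $t\le T$. For $t<T$ and $r\ge1$, the particles of $\mathcal X_t$ and the new particles with $\rho_t\le r$ have total weight at time $t+1$ at most*
$$C\big(W_tr^{-2}+\ell r^mV_t\big).$$

*(d) $M_T$ is in range, and hence $T=\tau_\ell\wedge\lfloor\lambda^a\rfloor$.*

*(e) $\|M_t-M_*\|\le C/\lambda$ whenever $\lambda^{a/2}\le t\le T$.*

*Proof.* (a) Fix $E$ and $h$. The number of draws that fall in $E\cap\{S_{s+1}\le h\}$ at their own step $s$ has compensator
$$\sum_s\int_En_sq_s\mathbf 1\{S_{s+1}\le h\}\le h|E|.$$
Every convex $E\subseteq K$ lies in a simplex of volume at most $C|E|+\lambda^{-3a}$, taken from a fixed family of $e^{C\ell}$ simplices. To obtain one, thicken $E$ by $\lambda^{-4a}$, dilate a largest inscribed simplex by a constant, and round its vertices to a mesh $\lambda^{-5a}$. Apply Proposition 1(b) to this family and to dyadic $h$.

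(b) By (1), $r_s^{1/2}$ has bounded conditional mean. By Proposition 2(a), each draw is a particle with conditional probability at least $c$. Exponential bounds with failure probability $(t\ell)^{-4}$ for each interval ending at $t$ give the first claim. The second is Markov's inequality, since $S_t(X)/q_t(X)$ has conditional mean $N_t$.

(c) Summing (a) over $O(\ell)$ dyadic levels gives $W_t\le C\ell$. The old particles with $\rho_t>r$ weigh at most $(d+1)W_t/r^2$ in total. The set $\{\rho_t\le r\}$ has volume at most $Cr^dV_t$, and $S_{t+1}\ge cr^{-m}/V_t$ on it. Summing (a) over the dyadic levels above this value bounds the weight in this set by $C\ell r^mV_t$.

(d) Consider the first $t<T$, if any, with $V_t<\lambda^{-m-2}$. With probability $1-C/\lambda$, all its draws have $\rho_t\le\lambda$. Then (c) with $r=\lambda$ gives $W_{t+1}<1/\lambda$. Hence $V_t\ge\lambda^{-m-2}$ for $t\le T-2$. By (1) and (c), the least eigenvalue of these $M_t$ is at least a fixed power of $1/\lambda$. Apply $M_{t+1}\succeq cV_tM_t$ twice. The resulting exponent depends only on $d$ and $\nu$, and we take $C_0$ larger.

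(e) Divide $K$ into at most $\lambda^{C_2}$ cells of diameter $\lambda^{-C_1-1}$. For $t$ in the stated range, $S_t\ge ct\lambda^{-C_1}$, and $S_t$ is constant on each cell up to a factor $1+O(1/\lambda)$. By Azuma's inequality, the sum of $\pi(X)\tilde X\tilde X^\top$ over each cell is within $t^{2/3}$ of the integral of $\pi\tilde x\tilde x^\top S_t$ over that cell. Thus
$$\|M_t-M_*\|\le C/\lambda+C\lambda^{C_1+C_2}t^{-1/3},$$
which suffices for large $a$. ∎

Taking $r=Cr_t\max(1,W_t/W_{t+1})^{1/2}$ in (c) gives, for $t+1<T$,
$$
\log\frac{W_{t+1}}{V_t}\le\frac m2\log^+\frac{W_t}{W_{t+1}}+m\log r_t+C\log\ell.\tag{2}
$$

If $\tau_\ell>e^{a\ell}$ for one sufficiently large $\ell$, then (d) and (e) give the same inequality for $\ell+1$. By induction it holds for all larger $\ell$, and (e) gives $M_t\to M_*$. **It therefore suffices to show that**
$$
\mathcal C=\{\tau_\ell\le e^{a\ell}\text{ for all large }\ell\}
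$$
**has probability zero.** On $\mathcal C$, eventually $T=\tau_\ell$ and
$$
W_T<1/\lambda,\qquad S_T(X)\ge c\lambda\quad\text{for all }X\in\mathcal X_T.\tag{3}
$$

### A.2. Short excursions

**Lemma 2 (averaging).** *Fix a step $j$. Let a matrix $M$ in range, an integer $k\ge1$, a number $\Gamma\ge2$ and a point $z$ be $\mathcal F_j$-measurable. Call $t\in[j,j+\ell^2]$ admissible if, for every $s\in[j,t]$, the set $\mathcal X_s\setminus\mathcal X_j$ has at most $k$ elements and*
$$
\operatorname{dist}\Big(M_s,\ M+\sum_{X\in\mathcal X_s\setminus\mathcal X_j}w_s(X)\tilde X\tilde X^\top\Big)\le\log\Gamma.
$$
*Then*
$$
\mathbb E\Big[\sum_{t\text{ admissible}}q_t(z)\ \Big|\ \mathcal F_j\Big]\le(\Gamma\ell)^{Ck^2}q_M(z).
$$

*Proof.* Put $\Pi(x)=\tilde x\tilde x^\top/(\tilde x^\top M^{-1}\tilde x)$. A particle contributes $\Pi(X)$ times its leverage with respect to $M$, and this leverage is at most $C\lambda^{C_0}$. Round it down to an element of $\Omega=\{0,1,2,4,\dots\}\cap[0,C\lambda^{C_0}]$. This changes the matrix by a factor of at most $2(k+1)$. Define
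$$
\Psi_i(x_1,\dots,x_i;x)=\sum_{\omega\in\Omega^i}q_{M+\sum_p\omega_p\Pi(x_p)}(x).
$$

Reveal the draws one at a time. Suppose the new particles seen so far are $x_1,\dots,x_i$. At an admissible step, the current proposal is at most $(\Gamma k)^C\Psi_i(x_1,\dots,x_i;\cdot)$; particles from the current batch are given coefficient zero.

Fix $t$, the number $i\le k$ of new particles drawn before step $t$, and their positions in the sequence of draws. For each $i$, there are at most $(C\ell^2)^{i+1}$ choices. By successive conditioning, each choice contributes at most
$$
(\Gamma k)^{C(i+1)}\int\prod_{p=0}^{i}\Psi_p(x_1,\dots,x_p;x_{p+1})\,dx_1\cdots dx_i,\qquad x_{i+1}=z.
$$
Expanding the product gives at most $(C\ell)^{k^2}$ integrals. Each is at most $C^{k+1}q_M(z)$ by Proposition 3. ∎

### A.3. Decomposition of the trajectory

Put
$$\kappa=\frac1{m+2},\qquad\alpha=\frac1{4(d+3)},\qquad\eta=\frac{\alpha}{8(m+2)}.$$
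Let $L\ge b$ be a large integer. Let $F=\ell^B$, where $B$ is large in terms of $L$.

**Quiet steps.** A step $j<T$ is *quiet* if $q_j\le S_j/F$ on $\mathcal X_j$. For such a step, put
$$F_j=\max\{F,\ V(g_j)/W(g_j)\}.$$
At every step, $q_t/S_t\le CW_t/V_t$ on $\mathcal X_t$. A quiet step preserves at least half of each weight, so Lemma 1(c) with constant $r$ bounds $V_j$ from below. Thus
$$
j\text{ quiet}:\qquad q_j\le CS_j/F_j\ \text{ on }\mathcal X_j,\qquad V_j\ge cW_j/\ell.\tag{4}
$$
If $t$ is not quiet, then $V_t\le CFW_t$, and a new particle has leverage at most $CF\rho_t^{m+2}$. Therefore
$$
t\text{ not quiet}:\qquad M_{t+1}\preceq e^{\gamma_t}M_t,\qquad\gamma_t=C\big(P(\{t\})\log F+\log r_t\big).\tag{5}
$$

**Episodes.** The *episode* of a quiet step $j$ starts at $j$ and ends just before the next quiet step, or just before $T$. Put
$$
s_j=\frac{\log F_j}{\log F},\qquad i_j=1+\lceil\kappa^{-1}\log s_j\rceil,\qquad k_j=3Li_j.
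$$
A step $t$ of this episode is *sheltered* if $t\le j+\ell^2$, if $|\mathcal X_t\setminus\mathcal X_j|\le k_j$, and if
$$
\sum_{X\in\mathcal X_j}w_t(X)\tilde X\tilde X^\top\succeq M_j/2.
$$
The sheltered steps form an initial segment of the episode. Let $\Delta_j=\sum n_tq_t$, summed over this segment. Since $k_j^2\le CL^2s_j$, Lemma 2 gives, for large $B$ and every $\mathcal F_j$-measurable $z$,
$$
\mathbb E[\Delta_j(z)\mid\mathcal F_j]\le\ell^{-10}F_j^\eta q_j(z).\tag{6}
$$
We also require $F^\eta\ge\ell^{10}$.

Let $\delta_j$ be the sum, over $X\in\mathcal X_j$, of the leverage of $X$ in $M_j$ times $\Delta_j(X)/S_j(X)$. A trace bound shows that, after the sheltered steps, these particles still contribute at least $(1-\delta_j)M_j$. The episode is *broken* if $\delta_j>1/2$. It is *long* if it is not broken but has an unsheltered step.

**Cutting a long episode.** By Lemma 1(b), a long episode draws more than $k_j$ particles before its first unsheltered step $t^*$. Put $t_0=j+1$, and let $t_{i+1}$ be the first time at which the *window* $[t_i,t_{i+1})$ contains at least $L$ particles. Each window contains fewer than $2L$ particles, so $t_{i_j}\le t^*<T$.

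The numbers $e_i=\log(2W_{t_i}/W_j)$ are non-negative for $i\le i_j$, and $e_0\le\log F_j+Cy$. Choose the first $i<i_j$ with $e_{i+1}\ge(1-\kappa)e_i$. If there is none, choose $i=i_j-1$, in which case $e_i\le e_0/s_j$. Call $t_i$ the *cut*, and call $H=\log(\lambda W_{t_i})\ge0$ the *height* of the episode. Since $e_i\le H+\log2$, both cases give
$$
\log(W_{t_i}/W_{t_{i+1}})\le\kappa H+\log F+Cy.\tag{7}
$$
On the exceptional event where Lemma 1(b) fails, the windows may not exist; we then cut at $j+1$.

**Active steps.** The following intervals are called *stretches*:

- the steps before the first quiet step;
- the unsheltered part of a broken episode;
- the part of a long episode from its cut onward.

Their steps are called *active*. No active step is quiet, and every step before $T$ is sheltered or active, possibly both. A stretch is determined by the history at its end.

Let $n_{\rm act}$ be the number of active steps, $n_{\rm str}$ the number of stretches, and $P$ the number of particles drawn at active steps. Let $u\le T$ be the least integer larger than
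$$
n_{\rm act}+\sum_{j\text{ quiet}}F_j^{\eta-1}.
$$

We always use Proposition 1(a) with $\Xi=e^{C\ell}$, $\varepsilon=\lambda^{-2}$ and $x=\ell^4$. Its failure probability is then $O(\ell^{-3})$. Together with (4) and (6), it gives eventually
$$
\sum_j\delta_j\le\ell^{-5}u,\qquad n_{\rm str}\le1+2\ell^{-5}u+P/L.\tag{8}
$$
By Lemma 1(b),
$$
yn_{\rm str}+\sum_{t\text{ active}}(1+\log r_t)\le C\big(\ell+\ell^{-4}u+P+yP/L\big).\tag{9}
$$

### A.4. Description length

Call the quiet times, the active times and $T$ the *listed* times. Let $\mathcal L$ be the length of the sequence $(M_t)$ restricted to these times, and put
$$
\mathcal E=\ell+\mathcal L+yn_{\rm str}+\sum_{t\text{ active}}(1+\log r_t).
$$
Let $\mathcal V$ be the set of grid points at quiet and active times.

By Proposition 4, $|\mathcal V|\le C\mathcal E$. When $\mathcal E\le x$, the set $\mathcal V$ and the set of active times take at most $e^{Cx}$ possible values; the latter is specified by the endpoints of the stretches. We will apply exponential inequalities to each possible value, with failure probability $e^{-(C+1)x}$, and sum over integers $x\ge\ell$. Such an inequality then holds eventually for the realized value, with error $C\mathcal E$.

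**Lemma 3 (description length).** *For large $L$, eventually on $\mathcal C$,*
$$
\mathcal E\le C\big(\ell+\ell^{-4}u+P\log F+yP/L\big).\tag{10}
$$
*In particular, $|\mathcal V|\le C\ell u$.*

*Proof.* **Length in terms of heights.** Consider an edge between consecutive listed times, and let $D$ be the increment of $\log\det M$ along it.

An edge leaving an active time $t$ has length at most $(d+2)\gamma_t-D$, by (5). Along an edge leaving a quiet time $j$, the new matrix is at least $e^{-l_j}M_j$. Here $l_j=2\delta_j$ if the episode is unbroken, and $l_j=C\ell$ otherwise. Such an edge has length at most $(d+2)l_j+D$.

The sum of all increments is at most $C\ell$. Consequently,
$$
\mathcal L\le C\Big(\ell+\sum_{t\text{ active}}\gamma_t+\ell\sum_j\delta_j\Big)+2\sum_{\text{stretches}}(\text{net decrease of }\log\det M).
$$
Suppose a stretch starts at a cut of height $H$ and is followed by a quiet step. At its start, $\det M\le CF^2W^{d+3}$. At its end, $\det M\ge c\ell^{-2}\lambda^{-d-3}$. Its net decrease is thus at most $(d+3)H+C\log F$. For the first stretch, the last stretch and those of broken episodes, we use the bound $C\ell$. With (8) and (9),
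$$
\mathcal E\le C\Big(\ell+\ell^{-4}u+P\log F+yP/L+\sum_{\text{long episodes}}H\Big).\tag{11}
$$

**A likelihood-ratio bound.** Put $\bar q=|\mathcal V|^{-1}\sum_{g\in\mathcal V}q_g$. For a fixed $\mathcal V$ and a draw $X$ at step $t$, the ratio $\bar q(X)/(t^2q_t(X))$ has conditional mean $t^{-2}$. Proposition 1(b) and the union bound give
$$
\sum_{1\le t<T}\ \sum_{X\text{ drawn at }t}\log\Big(1+\frac{\bar q(X)}{t^2q_t(X)}\Big)\le C\mathcal E.\tag{12}
$$

By (6) and Markov's inequality, eventually $\Delta_j(X)\le j^3F_j^\eta q_j(X)$ for all quiet $j$ and all $X\in\mathcal X_j$. If $F_j\ge T^8$, this is at most $CS_j(X)/T$ by (4). Otherwise it is at most $e^{Cy}\bar q(X)$. An active step also adds at most $e^{Cy}\bar q(X)$ to $S(X)$. Iterating from any listed time $s$, we obtain
$$
S_T(X)\le CS_s(X)+e^{Cy}\bar q(X),\qquad X\in\mathcal X_s.\tag{13}
$$
For a particle drawn at an active step $t$, take $s=t+1$. Lemma 1(b) and (3) then give $\bar q(X)\ge\lambda e^{-Cy}$. Its term in (12) is therefore at least $\log(\lambda V_t)-Cy$.

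**Bounding the heights.** Put $\gamma=L\log F+y$, and consider the window starting at a cut of height $H$. By Lemma 1(b), its $\gamma_t$ sum to at most $C\gamma$. By (5) and (7), every step $t$ of this window satisfies
$$
\log(\lambda W_t)\le H+C\gamma,\qquad\log(\lambda W_{t+1})\ge(1-\kappa)H-C\gamma.
$$
Since $1-\kappa-m\kappa/2=1/2$, inequality (2) gives $\log(\lambda V_t)\ge H/2-C\gamma$.

Each of these windows contains at least $L$ particles, and there are at most $P/L$ of them. Hence (12) yields
$$\sum H\le C\mathcal E/L+C\gamma P/L.$$
Substitute this in (11) and absorb the first term. ∎

**Lemma 4 (choice of scale).** *Almost surely on $\mathcal C$, there is an infinite sequence of values of $\ell$ along which*
$$
\log\ell=o(\log u),\qquad y\le C\log u.\tag{14}
$$

*Proof.* Let $A$ be a large integer constant. Work at $\ell=A^{k+1}$, and put $\ell_0=A^k$ and $\tau=\tau_{\ell_0}$. Let $s$ be the first listed time with $s\ge\tau$.

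Any step in $[\tau,s)$ is sheltered in an episode begun before $\tau$. Thus $M_t\succeq\frac12e^{-C_0\ell_0}I$ for all $t<s$, and $s\le e^{a\ell_0}+\ell^2+1$. It follows that $S_s\le e^{C\ell_0}$, with $C$ independent of $A$. Choose $A$ so that $S_s\le\lambda^{1/4}$.

We have $\tau\to\infty$. By Proposition 2(a) and the martingale strong law, $|\mathcal X_\tau|\ge c\tau$ for large $k$. By (3) and (13), each of these particles, apart from the initial ones, contributes at least $3\ell/4-Cy$ to (12). If $y\le\sqrt\ell$, then (10) gives
$$c\tau\ell\le C\ell+CT\sqrt\ell,$$
so $T\ge c\sqrt\ell\,\tau$. Otherwise $T\ge e^{\sqrt\ell}/\ell$. Induction on $k$ now gives, for large $k$,
$$\log\tau_{A^k}\ge ck^2.\tag{15}$$

We next compare $u$ with $\tau$. For $X\in\mathcal X_\tau$, we have $S_T(X)/S_s(X)>e$. Hence
$$
\sum_{t\ge s\text{ active}}\min\Big(1,\frac{n_tq_t(X)}{S_t(X)}\Big)+\sum_{j\ge s\text{ quiet}}\frac{\Delta_j(X)}{S_j(X)}\ge1.
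$$
Sum this over $X$.

For an active $t$ and dyadic $h$, Lemma 1(a) bounds the contribution of the particles with $h/2<S_t\le h$ by
$$
C\int_0^1\Big(h\,\big|\{q_t\ge xh/(2b)\}\big|+\ell\Big)\,dx\le C\ell.
$$
The active steps therefore contribute at most $C\ell^2u$ in total. For a quiet $j$,
$$\sum_{X\in\mathcal X_j}q_j(X)/S_j(X)\le CW_j/V_j\le C\ell F/F_j.$$
By (6) and Proposition 1(a), the quiet steps contribute at most $Fu$. Thus $u\ge c\tau/F$.

Finally, $\log\tau_{A^k}\le aA^k$ on $\mathcal C$. Hence $\log\tau_{A^{k+1}}\le2A\log\tau_{A^k}$ for infinitely many $k$. Along these indices, (15) and $u\ge c\tau/F$ give (14). ∎

From now on, conclusions are drawn along this sequence. The probability bounds are proved for every $\ell$, so the randomness of the sequence causes no difficulty.

### A.5. Quiet steps

Let $h\in[1,\lambda^{2a}]$ be a power of two. There are $O(\ell)$ choices, and we take a union bound over them. Define
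$$
U_j=h+\sum_{i\le j\text{ quiet}}F_i^\eta q_i,\qquad U=U_T,\qquad R=\sum_{j\text{ quiet}}\Delta_j/U_j.
$$
Then $\sum_j\Delta_j\le RU$. Also $\sum_jF_j^\eta q_j/U_j\le\log(U/h)\le C\ell$. By (6), for $\mathcal F_s$-measurable $z$,
$$
\mathbb E\Big[\sum_{j\ge s}\Delta_j(z)/U_j(z)\ \Big|\ \mathcal F_s\Big]\le1.\tag{16}
$$
We have $\int\Delta_j\le C\ell^2$. Proposition 1(b), applied along the successive quiet times, therefore shows that for fixed $0\le\phi\le1$,
$$
\int\phi R\le2\int\phi+C\ell^2x/h\quad\text{with probability at least }1-e^{-x}.\tag{17}
$$

Call a quiet step $j$ *reliable* if $F_j\le F^2$, or if at least $F_j^{1-\alpha}$ earlier quiet steps have the same grid point. Let $J$ be the number of reliable steps, and put $G=F^{4\eta}$.

**Lemma 5 (few reliable steps).** *For large $\ell$ satisfying (14), we have $J\le G^mu$.*

*Proof.* Suppose $J>G^mu$. Put $v=1/(\ell\lambda)$, and choose $h$ between $J/(vG^m)$ and twice this number. Then $h\ge u/v$. By (4), $V_j\ge cv$ at quiet steps. Define
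$$
p_j=q_{g_j}\mathbf 1_{K\cap\{\rho_{g_j}\le G\}},\qquad S^\circ_j=\sum_{i\le j\text{ reliable}}p_i,\qquad S^\circ=S_T^\circ,\qquad\phi=\frac{S^\circ}{S^\circ+h},\qquad\Phi=\int\phi.
$$

**The tails cover a large volume.** By concavity,
$$\Phi\ge\min_{j\text{ reliable}}\int\frac{p_j}{p_j+h/J}.$$
If $V_j\ge Gv$, Proposition 2(a) bounds this integral below by $cGv$. Otherwise take $r=c'G(v/V_j)^{1/m}\ge1$ with $c'$ small. The integrand is at least $c$ on $K\cap\{\rho_j\le2r\}$. By Proposition 2(b), this set has volume at least $crV_j\ge cGv$. Thus
$$\Phi\ge cGv.\tag{18}$$

**Witnesses.** At a reliable step $j$, call the first draw $Y_j$ a *witness* if it lies in $K$ and all draws of the batch satisfy $\rho_{g_j}\le G$. Its conditional sub-probability density is comparable to $p_j$. We claim that, for a witness and some $B'=B'(L,B)$,
$$
\mathbb E[\Delta_j(Y_j)\mid\mathcal F_{j+1}]\le\ell^{B'}/V_j.\tag{19}
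$$

If $F_j\le F^2$, the particles of the batch have leverage at most $F^3$ with respect to $M_j$. Apply Lemma 2 at time $j+1$, with $M=M_j$ and $\Gamma=F^4$.

If $F_j>F^2$, reliability gives $S_j\ge cF_j^{1-\alpha}q_j$. The new leverages are then at most $CF_j^\alpha G^{m+2}\le F_j^{2\alpha}$. Hence $M_j/2\preceq M_{j+1}\preceq CF_j^{2\alpha}M_j$, and (1) gives
$$V_{j+1}/W_{j+1}\ge cF_j^{1-(d+3)\alpha}=cF_j^{3/4}.$$
Step $j+1$ is therefore quiet, unless it equals $T$. In either case $\Delta_j=n_jq_j$, which proves (19).

By (14), the right side of (19) is at most $h$.

**Counting the witnesses.** Let $D=\{\sum_{t\text{ active}}q_{g_t}>h\}$, so that $|D|\le u/h\le v$. Put $f=\mathbf 1_{D^c}/(S^\circ+h)$.

The functions $f$ and $\phi$ are specified by at most $C\ell u$ grid points and their multiplicities. Each grid point and each multiplicity has at most $e^{C\ell}$ possible values. Apply Proposition 1(c) and (17) with a union bound over these descriptions. Using (18) and $G\ge\ell^{40}$, we get
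$$
\sum_{\text{witnesses}}f(Y_j)\ge c\Phi-C\ell^2u/h\ge c'\Phi,\qquad\int\phi R\le2\Phi+C\ell^4u/h\le3\Phi.\tag{20}
$$

Put $\xi_j=(1+R(Y_j))/(S_j^\circ(Y_j)+h)$ for a witness, and $\xi_j=0$ otherwise. Let $R_{<j}$ be the part of $R$ due to episodes before $j$. By (16) and (19), at a reliable step,
$$
\mathbb E[\xi_j\mid\mathcal F_j]\le C\int\Big(1+\frac{\ell^{B'}}{hV_j}+R_{<j}\Big)\frac{p_j}{S_j^\circ+h}.
$$
The sum of the right sides is at most
$$C\int(1+R)\log(1+S^\circ/h)\le C\ell\int(1+R)\phi\le C\ell\Phi.$$
Proposition 1(a) therefore gives
$$
\sum_{\text{witnesses}}f(Y_j)\big(1+R(Y_j)\big)\le C\ell^5\Phi.\tag{21}
$$

**Their final weight.** Quiet steps with $F_j>F^2$ contribute at most $C\lambda\sum F_j^{\eta-1}\le Ch$ to $U$. The others are reliable and satisfy $q_j\le Cp_j+C/(vG^m)$ on $K$. Hence $U\le CF^{2\eta}(S^\circ+h)$ on $K$, and
$$S_T\le CF^{2\eta}(1+R)/f\quad\text{on }K\setminus D.$$
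By the Cauchy–Schwarz inequality, (20), (21) and (18),
$$
W_T\ge cF^{-2\eta}\sum_{\text{witnesses}}\frac{f(Y_j)}{1+R(Y_j)}\ge\frac{c\Phi}{F^{2\eta}\ell^5}\ge\frac{cF^{2\eta}}{\ell^6\lambda}.
$$
This contradicts (3). ∎

Each grid point carries at most $2F_j^{1-\alpha}$ unreliable steps. Lemmas 3 and 5 therefore imply, for $x\ge F^2$,
$$
\sum_{j:\,F_j>x}F_j^{\eta-1}\le G^mu\,x^{\eta-1}+C\ell u\,x^{\eta-\alpha}\le u\,x^{-\alpha/2}.\tag{22}
$$
The quiet steps with $F_j\le F^2$ contribute at most $G^muF^{\eta-1}=o(u)$ to the definition of $u$. Thus $n_{\rm act}\ge u/2$. From (9), (10) and (14), we conclude that
$$
u\le C\ell P,\qquad\mathcal E\le\frac CL\,P\log u.\tag{23}
$$

### A.6. Proof of Theorem 1

We show that the $P$ particles drawn at active steps retain too much weight. Let $C_3$ be the exponent in Proposition 2(c). Put
$$
\theta=\frac1{8(C_3+1)},\qquad\zeta=\frac{\alpha\theta}2,\qquad v=\frac{u^{-\theta}}\lambda.
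$$
Choose the power of two $h$ between $\lambda u^{1-\zeta}$ and twice this number. Define $U$ and $R$ with this $h$.

**Thin proposals.** Let $\mathcal T$ be the set of active times with $V_t\ge v$. By (2) and (14), any other active time $t<T-1$ satisfies
$$\operatorname{dist}(M_t,M_{t+1})+\log r_t\ge c\log u.$$
By (23), at most $CP/L+b$ of our particles are drawn outside $\mathcal T$.

**The set where the mixture is large.** By (22), quiet steps with $F_j>u^\theta$ contribute at most $Ch$ to $U$. For the remaining quiet steps, $\sum F_j^\eta\le u^{1+\theta}$.

Give each grid point a coefficient equal to its number of active steps plus the sum of $F_j^\eta$ over these remaining quiet steps at that point. Round each non-zero coefficient up to a power of $u^\theta$, and call the result $c_g$. Put
$$
D=\Big\{\sum_{g\in\mathcal V}c_gq_g>h\Big\}.
$$
Then $|D|\le Cu^{1+2\theta}/h\le Cu^{4\theta}v$.

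Let $X\notin D$ be a particle drawn at an active step $t$. All later steps of its own episode are active. Hence
$$
S_T(X)\le Ch\big(1+R_t^-(X)+R_t^+(X)\big).\tag{24}
$$
Here $R_t^-$ is the part of $R$ due to steps before $t$, which is $\mathcal F_t$-measurable. The term $R_t^+$ is the part due to episodes that start after $t$.

**Small overlaps.** A step $t\in\mathcal T$ is not quiet, so $S_t(X^*)<Fq_t(X^*)$ for some particle $X^*$. By Proposition 2(c), at most $CF\varepsilon^{-C_3}$ earlier steps $s\ge1$ satisfy $\int\min(q_s,q_t)\ge\varepsilon$. For $s,t\in\mathcal T$, we also have $\int q_sq_t\le(C/v)\int\min(q_s,q_t)$. Taking $\varepsilon=u^{-8\theta}$ gives
$$
\Big\|\sum_{t\in\mathcal T}q_t\Big\|_2^2\le\frac{Cu}v\big(u\varepsilon+F\varepsilon^{-C_3}\big)\le\frac{CFu^{2-8\theta}}v.
$$
By the Cauchy–Schwarz inequality, $\sum_{t\in\mathcal T}\int_Dq_t\le C\sqrt F\,u^{1-2\theta}$.

Apply (17) to $\phi=q_g/\|q_g\|_\infty$, with a union bound over the $e^{C\ell}$ possible grid points. For $t\in\mathcal T$, it gives $\int q_tR\le C+C\ell^3/(hv)\le C$. Thus the sets $D_t=D\cup\{R_t^->u^{\zeta/2}\}$ satisfy
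$$
\sum_{t\in\mathcal T}n_t\int_{D_t}q_t\le Cu^{1-\zeta/2}.\tag{25}
$$

**Few particles fall in these sets.** When $\mathcal E\le x$, the tuple $(u,h,\mathcal T,D)$ has at most $e^{Cx}$ possible values. Indeed, $u\le\lambda^a$, the set $\mathcal T$ is a subset of the active times, and each $c_g$ has boundedly many possible values given $u$.

For each fixed tuple, apply Proposition 1(b) to the variables $u^{\zeta/4}\mathbf 1\{X\in D_t\}$, over the draws at times $t\in\mathcal T$. By the union bound, (25) and (23), the number of these draws that lie in their set $D_t$ is at most
$$
\frac{C(u^{1-\zeta/4}+\mathcal E)}{\log u}\le o(P)+CP/L.
$$

**Later episodes.** Apply (16) at the end of each stretch, when its particles are known. Proposition 1(a) bounds the sum of $R_t^+(X)$ over our $P$ particles by $\ell^4(P+1)$. Only $o(P)$ of them can have $R_t^+(X)>u^{\zeta/2}$.

The constants in these bounds do not depend on $L$ or $B$. Fix $L$ large enough, and then fix $B$. For large $\ell$ satisfying (14), at least $P/2$ particles avoid all the exceptions above. By (24), each of them has $S_T(X)\le C\lambda u^{1-\zeta/2}$. With (23),
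$$
W_T\ge\frac{cP}{\lambda u^{1-\zeta/2}}\ge\frac{cu^{\zeta/2}}{\ell\lambda}>\frac1\lambda.
$$
This contradicts (3). Hence $\mathbb P(\mathcal C)=0$, and $M_t\to M_*$ almost surely. ∎

### A.7. Proofs for Section 4.2

By Theorem 1, $q_t\to q_*$ almost surely, with all derivatives, uniformly on a ball $O\supset K$. The same holds for $\bar q_t=N_t^{-1}\sum_{1\le s<t}n_sq_s$. Since $\sup_t\|q_t\|_\infty<\infty$ almost surely, stopping allows us to treat this supremum as bounded in the moment estimates below. Enumerate the draws after the initial batch as $X_1,X_2,\dots$.

*Proof of Corollary 1.* The function $\psi=\varphi\pi/q_*$ is integrable and supported on $K$. Because the conditional densities are bounded,
$$
\sum_i\mathbb P(|\psi(X_i)|>i)<\infty,\qquad\sum_ii^{-2}\,\mathbb E\big[\psi(X_i)^2\mathbf 1\{|\psi(X_i)|\le i\}\big]<\infty.
$$
The conditional means of the truncated variables tend to $\int\psi q_*=\pi(\varphi)$. Martingale convergence and Kronecker's lemma give $n^{-1}\sum_{i\le n}\psi(X_i)\to\pi(\varphi)$. The averages of $|\psi(X_i)|$ are bounded by the same argument. Since $S_t/(N_tq_*)\to1$ uniformly on $K$ and $W_t\to1$, the result follows. ∎

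*Proof of Corollary 2.* We may assume $\pi(\varphi)=0$. For $\psi$ in the Sobolev space $H^k(O)$, with $k>d/2$, define
$$
Z_t(\psi)=\sum_{1\le s<t}\ \sum_{X\text{ drawn at }s}\Big((\varphi\pi\psi)(X)-\int\varphi\pi\psi\,q_s\Big).
$$
Point evaluations are uniformly bounded functionals on $H^k(O)$. Thus $Z_t$ is a martingale in the dual Hilbert space, and its increments have bounded second moments. Hence $\|Z_t\|=O_{\mathbb P}(\sqrt{N_t})$.

For $\psi=1/\bar q_t$, the centering terms sum to $N_t\pi(\varphi)=0$. The initial batch and the term $n_0q_0$ in $S_t$ change the weighted sum by $O(1/N_t)$ almost surely. Since $1/\bar q_t\to1/q_*$ in $H^k(O)$,
$$
N_tW_t\hat\pi_t(\varphi)=Z_t(1/\bar q_t)+O(1)=Z_t(1/q_*)+o_{\mathbb P}(\sqrt{N_t}).
$$
The conditional variances of the summands of $Z_t(1/q_*)$ tend to $\int\varphi^2\pi^2/q_*$. The conditional Lindeberg condition holds because the densities are bounded and $\varphi\pi/q_*\in L^2(K)$. The martingale central limit theorem [4, Corollary 3.1] and $W_t\to1$ complete the proof. ∎

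## Appendix B. Technical propositions

**Proposition 1.** *Let $(\mathcal H_k)$ be a filtration, let $\xi_k\ge0$, and suppose $\mathbb E[\xi_k\mid\mathcal H_k]\le\bar\xi_k$, where $\bar\xi_k$ is $\mathcal H_k$-measurable. Let $x,\varepsilon>0$.*

*(a) If $\sum\bar\xi_k\le\Xi$ surely, then $\sum\xi_k\le x(\varepsilon+\sum\bar\xi_k)$ with probability at least $1-x^{-1}\log(1+\Xi/\varepsilon)$.*

*(b) If each $\xi_k$ is $\mathcal H_{k+1}$-measurable, then $\sum\log(1+\xi_k)\le x+\sum\bar\xi_k$ with probability at least $1-e^{-x}$. If also $\xi_k\le1$, this implies $\sum\xi_k\le2(x+\sum\bar\xi_k)$.*

*(c) If each $\xi_k\le1$ is $\mathcal H_{k+1}$-measurable, then $\sum\xi_k\ge\frac12\sum\mathbb E[\xi_k\mid\mathcal H_k]-x$ with probability at least $1-e^{-x}$.*

*Proof.* For (a), the sum $\sum_k\xi_k/(\varepsilon+\bar\xi_1+\dots+\bar\xi_k)$ has mean at most $\log(1+\Xi/\varepsilon)$. Apply Markov's inequality. Note that $\xi_k$ need not be adapted. For (b) and (c), apply Ville's inequality to the non-negative supermartingales $\prod(1+\xi_k)e^{-\bar\xi_k}$ and $\prod\exp(\frac12\mathbb E[\xi_k\mid\mathcal H_k]-\xi_k)$. ∎

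**Proposition 2.** *There are constants $c,C_3>0$ such that:*

*(a) $|K\cap\{\rho_t\le2\}|\ge cV_t$;*

*(b) if $r\ge1$ and $r^dV_t\le c$, then $|K\cap\{\rho_t\le2r\}|\ge crV_t$;*

*(c) if $\int\min(q_M,q_{M'})\ge\varepsilon$, then $q_{M'}\ge c\varepsilon^{C_3}q_M$ everywhere.*

*Proof.* For (a), use affine coordinates in which $\mu_t=0$ and $\Sigma_t=I$. Particles with $|X|<1/2$ contribute at most $I/4$ to the covariance. By the Cauchy–Binet formula, there are $d$ other particles whose unit directions have determinant at least $c$ in absolute value. By convexity, $K$ contains the origin and one half of each of these unit vectors. It therefore contains a ball of radius $c$ inside $\{|x|\le1/2\}$.

For (b), the volume condition ensures that $K$ is not contained in $\{|x|\le r\}$. It therefore contains a point of norm $r$. The convex hull of this point and the preceding ball has volume at least $cr$. Returning to the original coordinates multiplies volumes by $V_t$.

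For (c), project both laws on a line, obtaining Student laws with centers $z,z'$ and scales $s,s'$. The interval $z\pm Cs/\varepsilon$ has probability at least $1-\varepsilon/2$ under the first law. It thus has probability at least $\varepsilon/2$ under the second. This forces $s'\le Cs/\varepsilon^2$ and $|z-z'|\le C(s+s')/\varepsilon$. By symmetry, and since the line is arbitrary, $\operatorname{dist}(M/W,M'/W')\le C\log(2/\varepsilon)$. The claim follows from (1). ∎

**Proposition 3.** *Let $M\succ0$, let $\Pi(x)=\tilde x\tilde x^\top/(\tilde x^\top M^{-1}\tilde x)$, and fix numbers $\omega_{p,l}\ge0$. Put $M^{(p)}=M+\sum_{l\le p}\omega_{p,l}\Pi(x_l)$. For every $z$, with $x_{i+1}=z$,*
$$
\int\prod_{p=0}^{i}q_{M^{(p)}}(x_{p+1})\,dx_1\cdots dx_i\le C^{i+1}q_M(z).
$$

*Proof.* Let $q_M^{\rm c}$ be the Cauchy density with location $\mu$ and scale matrix $\Sigma$. Identify $x$ with the line spanned by $\tilde x$. Then $q_M^{\rm c}$ is the law of the line spanned by an $\mathcal N(0,M)$ vector.

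First replace every Student density in the integral by its Cauchy version. The resulting recursion on lines is equivariant under the linear maps preserving $M$, and these act transitively on lines. The density of the last line with respect to $q_M^{\rm c}$ is therefore constant. So this version of the integral equals $q_M^{\rm c}(z)$.

By (1), $q_{M'}\asymp q_{M'}^{\rm c}\rho_{M'}^{-(\nu-1)}$ for every $M'$. Since $\nu\ge1$, it remains to prove that
$$\prod_{p=0}^i\rho_{M^{(p)}}(x_{p+1})\ge\rho_M(z).$$
Use affine coordinates in which $M/W=I$, and put $s_p=\max(1,|\tilde x_1|,\dots,|\tilde x_p|)$. The matrix $M^{(p)}$ divided by its first entry is a convex combination of $I$ and the matrices $\tilde x_l\tilde x_l^\top$. It is thus at most $s_p^2I$. Together with $\rho\ge1$, this gives $\rho_{M^{(p)}}(x_{p+1})\ge s_{p+1}/s_p$. The product is at least $s_{i+1}\ge|\tilde z|=\rho_M(z)$. ∎

**Proposition 4.** *Consider a sequence of positive definite matrices with a given first term and total length at most $x$, where $x\ge1$. The set of its nearest grid points has at most $Cx$ elements, and is one of at most $e^{Cx}$ possible sets.*

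*Proof.* A ball of radius $s$ contains at most $e^{C(1+s)}$ grid points. Indeed, after moving its center to $I$ by a congruence, these points have norm at most $e^s$ and are $ce^{-s}$-separated in operator norm.

Take the first term as an anchor. Take as the next anchor the first later term at distance more than $1$ from the current anchor. There are at most $1+x$ anchors, and the successive distances between their grid points sum to at most $3x$. Summing the ball bound over the rounded-up distances gives at most $e^{Cx}$ possible sequences of anchor grid points. Every other grid point of the sequence is within distance $3$ of one of these. There are at most $Cx$ such candidates, and hence at most $2^{Cx}$ subsets. ∎
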